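\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Stability and Fluctuations\\
in a Model of Phonetic Category Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Listeners sort speech sounds into phonemes, and what they hear in turn changes how they sort. Goodman and Tupper studied an exemplar model of this process in which memories fade exponentially. They showed that no phoneme dies out and that no phoneme's mean settles down. We give a short, self-contained proof of their theorem. It rests on one observation: if there are $k$ categories, and $k$ successive sounds approach the mean of one of them quickly enough, then no rival category can receive two of those sounds. By the pigeonhole principle, the chosen category receives one.
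\end{abstract}

\noindent\textbf{Key words.} exemplar models, categorization, $k$-means clustering, competitive learning, random dynamical systems

\smallskip
\noindent\textbf{AMS subject classifications.} 91F20, 60J05

\section{Introduction}

Exemplar models describe how a listener decides which category a speech sound belongs to, for instance whether a vowel is that of `pin' or of `pen' \cite{pierrehumbert}. The listener keeps labeled memories of earlier sounds, called exemplars, and labels a new sound by comparing it with them. The new sound then becomes an exemplar itself, while older exemplars lose weight. Categories therefore move over time, and one may ask whether a category can be crowded out by its neighbours.

In the model considered here, each sound goes to the category whose weighted mean is nearest. Without loss of weight this is MacQueen's $k$-means algorithm \cite{macqueen}. Goodman and Tupper \cite{goodman} let the weights decay exponentially. Their main theorem says that the means then fail to converge, that the regions belonging to the categories do not shrink to nothing, and that every category keeps receiving sounds. Their proof, the only one we know of, goes through seven lemmas and three auxiliary theorems. It uses long runs of sounds in small balls, first to bring the means away from the boundary of phonetic space, and then to pull the other means away from a given one.

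The same nearest-mean rule with a constant step size is known as competitive learning with constant gain. Bouton and Pag\`es \cite{bouton} proved Doeblin recurrence for it under a convexity assumption, and Burton and Faris \cite{burton} showed that a process of this kind forgets its initial state. The exemplar model differs in that its step size depends on the history of classifications, and we do not use these results.

Our contribution is a proof of Goodman and Tupper's theorem in which the means need not be steered into any special position. We show that, from any state, $k$ suitable sounds are enough to make a given category receive one of them. The boundary needs no separate treatment. From \cite{goodman} we keep the bound on the weights, the plan of finding a string of sounds whose probability is bounded below, and the use of single jumps to rule out convergence. Geometrically decreasing distances also appear there. We view an update as a contraction towards the new sound, as is standard in competitive learning, where it shows that distinct means remain distinct \cite[Section~2.3]{patra}. The step that we have not seen elsewhere is the pigeonhole argument of Lemma~\ref{lem:pigeon}.

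In Section~\ref{sec:model} we define the model. In Section~\ref{sec:results} we state the theorem and prove it, using only elementary measure theory and probability.

\section{The $k$-Means Exemplar Model with Decaying Weights}
\label{sec:model}

The possible sounds form a set $E\subseteq\R^N$ that is closed, bounded and convex, with non-empty interior. The listener hears independent sounds $z_0,z_1,\ldots$, each with the distribution
\[
P(A)=\int_A f(x)\,dx, \qquad A\subseteq E \text{ measurable},
\]
where $f$ is a probability density that is positive on $E$. We write $\Prob$ for probabilities of events involving the whole sequence, and $\vol$ for Lebesgue measure.

There are $k\geq 2$ categories. At time $n$, category $i$ has a mean $x_i^n\in E$ and a weight $w_i^n>0$, and we write $x^n=(x_1^n,\ldots,x_k^n)$. The Voronoi cell of category $i$ is
\[
S_i^n=\{\xi\in E : i \text{ is the least index minimizing } |\xi-x_i^n|\}.
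\]
We say that category $i$ \emph{receives} $z_n$ if $z_n\in S_i^n$. Given a decay rate $\lambda>0$, the category that receives $z_n$ is updated by
\begin{equation}\label{eqn:in}
x_i^{n+1}=\frac{x_i^n w_i^n e^{-\lambda}+z_n}{w_i^n e^{-\lambda}+1},
\qquad w_i^{n+1}=w_i^n e^{-\lambda}+1,
\end{equation}
and every other category $j$ by
\begin{equation}\label{eqn:out}
x_j^{n+1}=x_j^n, \qquad w_j^{n+1}=w_j^n e^{-\lambda}.
\end{equation}
The means stay in $E$ by convexity. The state at time $n$ is measurable with respect to $\mathcal{F}_n=\sigma(z_0,\ldots,z_{n-1})$, and the sounds $z_n,z_{n+1},\ldots$ are independent of $\mathcal{F}_n$.

\section{General Results for the Model}
\label{sec:results}

The result to be proved is Theorem~1 of \cite{goodman}. It is assumed there that the initial means are distinct, but we will not need this.

\begin{thm}[Goodman and Tupper]\label{thm:main}
Consider the model of Section~\ref{sec:model}, with any $\lambda>0$, any initial means $x_1^0,\ldots,x_k^0\in E$ and any initial weights $w_1^0,\ldots,w_k^0>0$. For every category $j$, as $n\to\infty$,
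\begin{enumerate}
\item there is no random variable to which $x_j^n$ converges in probability,
\item $\vol(S_j^n)$ does not tend to zero in probability,
\item with probability one, $z_n\in S_j^n$ infinitely often.
\end{enumerate}
\end{thm}

\begin{proof}
Results 1 and 2 follow from Corollary~\ref{cor:final} below, since convergence of $x_j^n$ in probability would force $x_j^{n+1}-x_j^n\to 0$ in probability. For Result 3, let $\ell\to\infty$ in Theorem~\ref{thm:wait} below. This shows that, for each $n$, the event that $j$ receives nothing from time $n$ on has probability zero, and hence so does the union of these events.
\end{proof}

We need only one fact about the weights. Let
\[
\gamma=\max\{w_1^0,\ldots,w_k^0,(1-e^{-\lambda})^{-1}\}>1 .
\]
Since $\gamma e^{-\lambda}+1\leq\gamma$, induction using \eqref{eqn:in} and \eqref{eqn:out} gives $w_i^n\leq\gamma$ for all $i$ and $n$. So when category $i$ receives $z_n$, its mean moves at least a fraction $1/\gamma$ of the way to $z_n$:
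\begin{equation}\label{eqn:step}
x_i^{n+1}=x_i^n+t_n(z_n-x_i^n), \qquad t_n=1/w_i^{n+1}\in[1/\gamma,1].
\end{equation}

For $a\in E$, let $U(a)$ be the set of strings of $k$ sounds that approach $a$ quickly, in the following sense:
\begin{equation}\label{eqn:U}
U(a)=\bigl\{(u_1,\ldots,u_k)\in E^k : |u_m-a|>2\gamma\,|u_{m+1}-a| \text{ for } 1\leq m<k\bigr\}.
\end{equation}
Our first lemma is deterministic and contains the main idea. A rival category that receives a sound from such a string is drawn too far from $a$ to compete for the later ones.

\begin{lemma}\label{lem:pigeon}
If $(z_n,\ldots,z_{n+k-1})\in U(x_j^n)$, then category $j$ receives at least one of these $k$ sounds.
\end{lemma}

\begin{proof}
Suppose not. Then the mean of category $j$ stays at $a=x_j^n$ throughout, and one of the other $k-1$ categories, say $i$, receives at least two of the sounds. Let $z_p$ and $z_q$, with $p<q$, be the first two of them that it receives, and let $y=x_i^{p+1}=x_i^q$.

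At times $p$ and $q$, the mean of category $i$ is at least as close to the sound as $a$ is. Together with \eqref{eqn:step}, this gives
\[
|z_p-y|=(1-t_p)\,|z_p-x_i^p|\leq(1-1/\gamma)\,|z_p-a|
\qquad\text{and}\qquad
|y-z_q|\leq|z_q-a| .
\]
By the triangle inequality,
\[
|z_p-a|\leq|z_p-y|+|y-z_q|+|z_q-a|\leq(1-1/\gamma)\,|z_p-a|+2\,|z_q-a| .
\]
Thus $|z_p-a|\leq 2\gamma|z_q-a|$. But \eqref{eqn:U} gives $|z_p-a|>2\gamma|z_{p+1}-a|\geq 2\gamma|z_q-a|$, a contradiction.
\end{proof}

The second lemma says that the probability of hearing such a string is bounded below, wherever $a$ lies. Let $h(a)=P^{\otimes k}(U(a))$ denote this probability.

\begin{lemma}\label{lem:positive}
There is an $H>0$ such that $h(a)\geq H$ for all $a\in E$.
\end{lemma}

\begin{proof}
Given $a\in E$, choose $b\neq a$ in the interior of $E$. The points $u_m=a+(3\gamma)^{-m}(b-a)$, $1\leq m\leq k$, lie in the interior of $E$ by convexity, and they satisfy the strict inequalities in \eqref{eqn:U}. So $U(a)$ contains a product of $k$ small balls, and $h(a)>0$ because $f>0$.

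If $a_s\to a$ in $E$, then each element of $U(a)$ belongs to $U(a_s)$ for all large $s$, again because the inequalities are strict. Fatou's lemma gives $h(a)\leq\liminf_s h(a_s)$. Hence $h$ is lower semicontinuous, and it attains its minimum $H>0$ on the compact set $E$.
\end{proof}

Together, the two lemmas bound the time for which a category can go unused.

\begin{thm}\label{thm:wait}
For every category $j$ and all integers $n\geq 0$ and $\ell\geq 1$,
\[
\Prob\bigl(z_m\notin S_j^m \text{ for all } m \text{ with } n\leq m<n+k\ell\bigr)\leq(1-H)^\ell .
\]
\end{thm}

\begin{proof}
Let $G_m\in\mathcal{F}_{m+k}$ be the event that $(z_m,\ldots,z_{m+k-1})\in U(x_j^m)$. By independence and Lemma~\ref{lem:positive},
\[
\Prob(G_m\mid\mathcal{F}_m)=h(x_j^m)\geq H .
\]
By Lemma~\ref{lem:pigeon}, the event in the theorem requires all of $G_n,G_{n+k},\ldots,G_{n+(\ell-1)k}$ to fail. Conditioning successively shows that this has probability at most $(1-H)^\ell$.
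\end{proof}

It remains to pass from receiving sounds to having a large cell and a moving mean. For this we use the fact that a sound is unlikely to fall in a set of small volume.

\begin{cor}\label{cor:final}
There are $\delta,\eps>0$ such that, for every category $j$, any $k$ consecutive times include a time $n$ at which
\[
\Prob\bigl(\vol(S_j^n)>\delta\bigr)\geq\frac{H}{2k}
\qquad\text{and}\qquad
\Prob\bigl(|x_j^{n+1}-x_j^n|\geq\eps/\gamma\bigr)\geq\frac{H}{2k}.
\]
\end{cor}

\begin{proof}
Since $f$ is integrable, there is a $\delta>0$ such that $P(A)\leq H/(2k)$ whenever $\vol(A)\leq\delta$. Let $\eps$ be the radius of a ball of volume $\delta$. As $z_n$ is independent of $x^n$, conditioning on $x^n$ gives, for every $n$,
\begin{equation}\label{eqn:small}
\Prob\bigl(z_n\in S_j^n,\ \vol(S_j^n)\leq\delta\bigr)\leq\frac{H}{2k}
\qquad\text{and}\qquad
\Prob\bigl(|z_n-x_j^n|<\eps\bigr)\leq\frac{H}{2k}.
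\end{equation}
By Theorem~\ref{thm:wait} with $\ell=1$ and the union bound, any $k$ consecutive times include a time $n$ with $\Prob(z_n\in S_j^n)\geq H/k$. Subtracting the first bound in \eqref{eqn:small} proves the first claim. Subtracting the second shows that, with probability at least $H/(2k)$, both $z_n\in S_j^n$ and $|z_n-x_j^n|\geq\eps$. On this event \eqref{eqn:step} gives $|x_j^{n+1}-x_j^n|\geq\eps/\gamma$, which proves the second claim.
\end{proof}

\end{document}
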